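# A Rank Bound on the Number of Extreme Nondominated Points of Multiobjective Spanning Tree and Matroid Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of extreme nondominated points of multiobjective spanning tree and matroid problems. For $d$ objectives, $n$ vertices and $m$ edges, the standard bound is $\mathcal{O}(m^{2(d-1)})$. We prove the bound $\mathcal{O}((mn)^{d-1})$ for every fixed $d$. More precisely, a matroid with $m$ elements and rank $r$ that is representable over some field has at most $\binom{r(m-r)+d-1}{d-1}$ extreme nondominated points, for every $d$. For arbitrary matroids and fixed $d$ we obtain $\mathcal{O}(m^{d-1}r^{\gamma})$, where $\gamma$ depends only on $d$. In these two matroid bounds the exponent $d-1$ of $m$ is optimal. For spanning trees of complete graphs, the exponent of $n$ drops from $4(d-1)$ to $3(d-1)$; for graphs of bounded average degree, the worst-case order is not improved. As a consequence, for fixed $d$ the extreme nondominated points of a simple graph can be enumerated with $\mathcal{O}((mn)^d)$ arithmetic operations. The main proof assigns linearly independent polynomials of degree at most $d-1$ to the extreme points.

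## 1 Introduction

A combinatorial problem with several objectives rarely has one best solution. A common way to explore the trade-offs is to minimize weighted sums of the objectives. The output-sensitive algorithms of Bökler and Mutzel [3] find all outcomes needed for this in polynomial time per outcome, for a fixed number of objectives. Whether a given problem is tractable then depends on a counting question: how many such outcomes can there be?

We study this question for matroids. An instance consists of a matroid $M$ of rank $r\ge1$ on a ground set $E$ of $m$ elements, and costs $c:E\to\mathbb{Q}^d$ with $d\ge2$. A basis $B$ has the image $c(B):=\sum_{e\in B}c(e)$, and $\mathcal{Y}$ denotes the set of all images. The *upper image* is the polyhedron $\mathcal{P}:=\operatorname{conv}\mathcal{Y}+\mathbb{R}^d_{\ge}$. Its vertices are the *extreme nondominated points*, and they form the set $\mathcal{Y}_X$. The main example is the *multiobjective spanning tree problem*, where the bases are the spanning trees of a connected graph with $n$ vertices and $r=n-1$.

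The classical answer comes from the greedy algorithm. An optimal basis for a weighted sum depends only on the order of the weighted element costs. Each pair of elements changes its order on one hyperplane in the $(d-1)$-dimensional space of normalized weights. These $\binom m2$ hyperplanes form $\mathcal{O}(m^{2(d-1)})$ cells, so $|\mathcal{Y}_X|=\mathcal{O}(m^{2(d-1)})$.

This argument ignores the rank, and it counts many changes of order that leave the optimal basis unchanged. The natural constructions, in which each objective controls its own part of the instance, give only about $m^{d-1}$ points when the rank is small. The two exponents differ by a factor of two.

**Previous Work.** For spanning trees, the bound $\mathcal{O}(m^{2(d-1)})$ goes back to Ganley, Golin and Salowe [12]. It is the bound used in [3] to derive a polynomial running time. For matroids it appears in Onn's work on convex matroid optimization [18], and Onn and Rothblum [19] extend the argument to polytopes with few edge directions. The recent papers of Hausbrandt and Ruzika [13] and of Michini and Wang [17] on multiparametric optimization arrive at the same order. Better bounds are known for uniform matroids, where the question is the $k$-set problem [7].

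Much more is known for two objectives. Dey [8] proves the upper bound $\mathcal{O}(mr^{1/3})$. Eppstein shows that it is attained by general matroids [9] and that spanning trees can have $\Omega(m\log n)$ extreme points [10]. Dey's bound can be applied on each line of the arrangement above, but this saves a factor of less than $m$ however large $d$ is. To our knowledge, no bound for spanning trees has lowered the exponent by an amount that grows with $d$.

Our method has older roots. Triangular evaluation matrices and dimension counts are used in the two-families theorems of Lovász [15] and Frankl [11], in the proof of the upper bound theorem by Alon and Kalai [1], and in the zero-pattern bound of Rónyai, Babai and Ganapathy [21]. Charging a cell to its optimal point for an auxiliary objective is also standard; Clarkson's bound on local minima in arrangements [5] is the closest instance. What we add is a low-dimensional space of matrices in which this kind of argument applies to optimal matroid bases.

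**Our Contributions.** Let the connected components of $M$ have $m_i$ elements and rank $r_i$, and put

$$D:=\sum_i r_i(m_i-r_i)\ \le\ r(m-r).$$

We show that $D$ can take the place of the number $\binom m2$ of hyperplanes.

**Theorem 1.** *If $M$ is representable over some field, then for every $d\ge2$ and all costs,*

$$|\mathcal{Y}_X|\le\binom{D+d-1}{d-1}.$$

*For fixed $d$, the upper image has $\mathcal{O}((mr)^{d-1})$ vertices and $\mathcal{O}((mr)^{d-1})$ facets. In particular, for fixed $d$ the multiobjective spanning tree problem has $\mathcal{O}((mn)^{d-1})$ extreme nondominated points.*

The theorem covers graphic, cographic, transversal and partition matroids, among others. For spanning trees it gains a factor of order $(m/n)^{d-1}$ over the classical bound. Without representability we keep the exponent of $m$ and lose only in the exponent of the rank.

**Theorem 2.** *For every fixed $d$ there is a constant $\gamma$ such that every matroid with $m$ elements and rank $r$ has $\mathcal{O}(m^{d-1}r^\gamma)$ extreme nondominated points.*

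Sec. 6 gives lower bounds. They show that for fixed $d$ and ranks $d-1\le r\le m^{o(1)}$, the largest possible number of extreme nondominated points is $m^{d-1+o(1)}$. This settles the factor of two in the exponent for matroids of small rank. They also show that, as a function of $D$, the bound of Theorem 1 is asymptotically exact, including its leading constant.

The counting bounds carry over to enumeration.

**Theorem 3.** *Let $d$ be fixed. For a simple connected graph, the extreme nondominated points of the spanning tree problem, each with a tree attaining it, can be enumerated with $\mathcal{O}((mn)^d)$ arithmetic operations. The lexicographic dual Benson algorithm of [3] solves $\mathcal{O}((mn)^{d-1})$ minimum spanning tree problems, provided it does not test a confirmed vertex again.*

For complete graphs and $d\ge5$, this running time is of smaller order than the worst-case number of cells in the classical arrangement.

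We do not determine the correct dependence on the rank. If both $r$ and $m-r$ are of order $m$, as in graphs with $m=2n$, Theorem 1 has the same order as the classical bound. For $d=2$, Dey's bound is stronger than ours.

## 2 Theoretical Preliminaries

We write $p:=d-1$. The *weights* are the points of the $p$-dimensional affine space

$$H:=\Big\{\ell\in\mathbb{R}^d \;\Big|\; \sum_i\ell_i=1\Big\}.$$

It is convenient to allow negative coordinates. The nonnegative weights form a simplex $W\subseteq H$. A basis is *optimal for* $\ell$ if it minimizes $\ell^Tc(B)$. We put $K(B):=\{\ell\in H\mid B\text{ is optimal for }\ell\}$.

Every $y\in\mathcal{Y}_X$ is the unique minimizer of $\ell^Ty$ over $\mathcal{Y}$ for some positive weight $\ell$, and every such unique minimizer lies in $\mathcal{Y}_X$. The sets $\Lambda(y):=\{\ell\in W\mid y\text{ minimizes }\ell^Ty\text{ over }\mathcal{Y}\}$ for $y\in\mathcal{Y}_X$ are the $p$-dimensional cells of a polytopal subdivision of $W$. This subdivision is the section of the normal fan of $\mathcal{P}$ with $H$.

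An ordered pair $(e,f)$ is an *exchange pair* of a basis $B$ if $e\in B$, $f\notin B$ and $B-e+f$ is a basis. Two elements $e,f$ are *tied* at $\ell$ if $\ell^Tc(e)=\ell^Tc(f)$. We use three standard facts; see [20] for background.

- **(F1)** A basis $B$ is optimal for $\ell$ iff $\ell^Tc(f)\ge\ell^Tc(e)$ for all its exchange pairs $(e,f)$.
- **(F2)** Let $B,B'$ be optimal for $\ell$ and $e\in B\setminus B'$. Then there is $f\in B'\setminus B$ such that $(e,f)$ is an exchange pair of $B$ and is tied at $\ell$.
- **(F3)** An element $f$ of a basis that is optimal for $\ell$ is not spanned by the elements $g$ with $\ell^Tc(g)<\ell^Tc(f)$.

Fact (F2) follows from symmetric exchange [4]: some $f\in B'\setminus B$ makes both $B-e+f$ and $B'-f+e$ bases, and neither can be cheaper than the optimum.

We regard sets of pairs of elements as graphs on the vertex set $E$. The costs are *generic* if, for every forest on $E$ with $d$ edges, the $d$ differences $c(f)-c(e)$ along its edges are linearly independent.

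**Lemma 4.**

1. *Generic costs are dense in $(\mathbb{Q}^d)^E$.*
2. *Let the costs be generic and $z\in H$. Every forest of pairs tied at $z$ has at most $p$ edges, and at most $4^p$ bases are optimal for $z$.*
3. *Suppose that $N$ distinct points of $\mathcal{Y}$ are each the unique minimizer for some weight in $H$. Then after every sufficiently small change of the costs, at least $N$ bases satisfy $K(B)\ne\emptyset$.*

*Proof.* (1) The differences along a forest can be prescribed arbitrarily. So their determinant is a nonzero polynomial in the costs. There are finitely many forests.

(2) The differences of tied pairs lie in the $p$-dimensional space $z^\perp$. This gives the first claim. Hence at most $2p$ elements are tied with another element. By (F2), optimal bases differ only in these elements.

(3) Fix such a weight for each of the $N$ points. After a small change of the costs, every basis that is optimal for this weight has the corresponding point as its original image. Choosing one optimal basis for each weight gives $N$ distinct bases. ∎

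## 3 Counting Extreme Nondominated Points

We represent every basis by a point in an affine space of dimension $D$. To every basis that is optimal for some weight we then attach a polynomial of degree at most $p$. The geometry of the weights will force these polynomials to be linearly independent.

**The Exchange Matrices.** Let $M$ be representable over a field $\mathbb{F}$. Passing to an extension, we assume that $\mathbb{F}$ is infinite.

**Lemma 5.** *There is an affine space $\mathcal{A}\subseteq\mathbb{F}^{E\times E}$ of dimension at most $D$ that contains, for every basis $B$, a matrix $X_B$ with the following property. For $e\neq f$, we have $X_B(e,f)\ne0$ iff $(e,f)$ is an exchange pair of $B$.*

*Proof.* Represent $M$ by the columns of an $r\times m$ matrix $A$ of rank $r$. Let $Z_B$ be the $m\times r$ matrix that has $A_B^{-1}$ in the rows indexed by $B$ and zeros elsewhere. Put $X_B:=Z_BA$.

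Column $f$ of $X_B$ lists the coefficients that express column $f$ of $A$ in the basis $B$. For $f\in B$ it is a unit vector. For $f\notin B$, its entry in row $e$ is nonzero iff $e\in B$ and $B-e+f$ is a basis. This is the stated property.

We have $AZ_B=I_r$. The solutions $Z$ of $AZ=I_r$ form an affine space of dimension $r(m-r)$, because each of the $r$ columns ranges over a translate of $\ker A$. Its image under $Z\mapsto ZA$ contains all matrices $X_B$.

To obtain the dimension $D$, apply this construction to each connected component and use block diagonal matrices. An exchange pair always lies within one component, and a loop contributes a zero block. ∎

**Lemma 6.** *Let $X_1,\dots,X_N\in\mathcal{A}$, and let $F_1,\dots,F_N$ be sets of at most $p$ matrix positions each. Suppose that $X_j$ is nonzero at all positions of $F_j$, and that for $i<j$ the matrix $X_i$ is zero at some position of $F_j$. Then $N\le\binom{D+p}{p}$.*

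*Proof.* Every matrix entry is an affine function on $\mathcal{A}$. Hence

$$q_j(X):=\prod_{(e,f)\in F_j}X(e,f)$$

is a polynomial of degree at most $p$ in at most $D$ affine coordinates. We have $q_j(X_j)\ne0$, and $q_j(X_i)=0$ for $i<j$. The matrix $(q_j(X_i))_{i,j}$ is therefore triangular with nonzero diagonal, so $q_1,\dots,q_N$ are linearly independent. The polynomials of degree at most $p$ in $D$ variables form a space of dimension $\binom{D+p}{p}$. ∎

**Nearest Weights.** The next two lemmas hold for every matroid. Let $o:=(1/d,\dots,1/d)$. Let $a_{ef}$ be the orthogonal projection of $c(f)-c(e)$ onto the linear space $H-o$. For all $\ell,z\in H$ we then have

$$(\ell-z)^T\big(c(f)-c(e)\big)=(\ell-z)^Ta_{ef}.\tag{1}$$

A set $F$ of ordered pairs is a *certificate* of $z\in H$ if all its pairs are tied at $z$ and $z-o$ is a nonnegative combination of the vectors $a_{ef}$ with $(e,f)\in F$. Norms are Euclidean.

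**Lemma 7.** *Let $F$ be a certificate of $z$. Let $z'\in H$ satisfy $z'\ne z$ and $\|z'-o\|\le\|z-o\|$. Then $z'^Tc(f)<z'^Tc(e)$ for some $(e,f)\in F$. This pair is not an exchange pair of any basis that is optimal for $z'$.*

*Proof.* Expanding $\|z'-o\|^2\le\|z-o\|^2$ gives

$$2(z'-z)^T(z-o)\le-\|z'-z\|^2<0.$$

So $(z'-z)^Ta_{ef}<0$ for some $(e,f)\in F$. This pair is tied at $z$, and (1) yields $z'^T(c(f)-c(e))<0$. The last claim is (F1). ∎

**Lemma 8.** *Let $\mathcal{B}$ be a nonempty set of bases such that $K:=\bigcap_{B\in\mathcal{B}}K(B)$ is nonempty. Let $z$ be the point of $K$ nearest to $o$. Then $z$ has a certificate that consists of exchange pairs of bases in $\mathcal{B}$ and whose vectors $a_{ef}$ are linearly independent.*

*Proof.* By (F1), $K$ is the polyhedron in $H$ defined by $\ell^T(c(f)-c(e))\ge0$ for these exchange pairs. By (1), the inner normals of these constraints within $H$ are the vectors $a_{ef}$. The point $z$ minimizes $\frac12\|\ell-o\|^2$ over $K$. So the gradient $z-o$ is a nonnegative combination of the normals of constraints that are active at $z$. By Carathéodory's theorem for cones, linearly independent normals suffice. ∎

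**The Count.** Several bases may have the same nearest weight. We enlarge their certificates slightly to tell them apart.

**Theorem 9.** *Let $M$ be representable and the costs generic. Then at most $\binom{D+p}{p}$ bases satisfy $K(B)\ne\emptyset$.*

*Proof.* For each such basis $B$, let $z_B$ be the point of $K(B)$ nearest to $o$. Let $G_B$ be the graph formed by the exchange pairs of $B$ that are tied at $z_B$. It is bipartite between $B$ and $E\setminus B$.

Lemma 8 gives a certificate of $z_B$ inside $G_B$. It is a forest, since the vectors $a_{ef}$ along a cycle are linearly dependent. Extend it to a spanning forest $F_B$ of $G_B$. The set $F_B$ is still a certificate of $z_B$. It covers every non-isolated vertex of $G_B$, and by Lemma 4(2) it has at most $p$ pairs. By Lemma 5, $X_B$ is nonzero at all positions of $F_B$.

Now let $B'\ne B$ be another such basis with $\|z_{B'}-o\|\le\|z_B-o\|$. We claim that some pair in $F_B$ is not an exchange pair of $B'$.

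- If $z_{B'}\ne z_B$, this is Lemma 7.
- If $z_{B'}=z_B$, both bases are optimal for this weight. Take $e\in B\setminus B'$. By (F2), $e$ is not isolated in $G_B$, so $F_B$ contains a pair $(e,g)$. Since $e\notin B'$, this is not an exchange pair of $B'$.

In both cases $X_{B'}$ is zero at some position of $F_B$. Order the bases by nondecreasing $\|z_B-o\|$ and apply Lemma 6. ∎

Now let the costs be arbitrary. By Lemma 4(1), Lemma 4(3) and Theorem 9, at most $\binom{D+p}{p}$ points of $\mathcal{Y}$ are unique minimizers for a weight in $H$. These include all of $\mathcal{Y}_X$, which proves the first statement of Theorem 1. Graphic matroids are representable, and they have $D\le(n-1)(m-n+1)$.

The same argument bounds the whole polytope $\operatorname{conv}\mathcal{Y}$, which is the object studied in [18]. Each of its vertices is the unique minimizer of a linear function whose coefficients have nonzero sum. Applying the bound to $c$ and to $-c$ shows that it has at most $2\binom{D+p}{p}$ vertices.

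## 4 Facets and Arbitrary Matroids

We now count weights instead of bases. Call a pair *tight* at $z\in H$ if it is tied at $z$ and is an exchange pair of some basis $B$ that is optimal for $z$. If $(e,f)$ is tight, then $B-e+f$ is optimal too, so $(f,e)$ is tight as well.

Call $z$ *critical* if it has a certificate consisting of tight pairs. By Carathéodory's theorem, at most $p$ pairs suffice. The nearest points in Lemma 8 are critical.

**Lemma 10.** *If $M$ is representable, then for arbitrary costs there are at most $\binom{D+p}{p}$ critical weights.*

*Proof.* For each critical $z$, fix a certificate $F_z$ of at most $p$ tight pairs. Let $\mathcal{A}_z\subseteq\mathcal{A}$ be the affine hull of the matrices $X_B$ of the bases that are optimal for $z$.

For $(e,f)\in F_z$, the entry $X(e,f)$ does not vanish identically on $\mathcal{A}_z$. An affine space over an infinite field is not a finite union of proper affine subspaces. Hence some $X_z\in\mathcal{A}_z$ is nonzero at all positions of $F_z$.

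Let $z'\ne z$ be critical with $\|z'-o\|\le\|z-o\|$. By Lemma 7, there is a position of $F_z$ at which $X_B$ vanishes for every basis $B$ optimal for $z'$. So $X_{z'}$ vanishes there. Lemma 6 now bounds every finite set of critical weights, ordered by their distance from $o$. ∎

**The Facets of the Upper Image.** The following theorem completes the proof of Theorem 1.

**Theorem 11.** *If $M$ is representable, then $\mathcal{P}$ has at most $\sum_{k=1}^d\binom dk\binom{D+k-1}{k-1}$ facets.*

*Proof.* Each facet has a unique inner normal $z\in W$, and $z$ determines the facet. Let $I$ be the support of $z$ and $k:=|I|$. For $k=1$ there are at most $d$ such normals, so let $k\ge2$.

The facet is the convex hull of the optimal images plus the cone spanned by the unit vectors outside $I$. It has dimension $d-1$. Delete the objectives outside $I$. In the remaining instance with $k$ objectives, the differences of the optimal images then span the hyperplane $z^\perp\subseteq\mathbb{R}^I$.

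By (F2), any two optimal bases are connected by a sequence of exchanges of tight pairs. So the differences $c(f)-c(e)$ of the tight pairs also span $z^\perp$. The all-ones vector is not in $z^\perp$. Hence the projections $a_{ef}$ of these differences span the whole direction space of the weights.

Since tight pairs come in both orientations, every vector of this space is a nonnegative combination of their vectors $a_{ef}$. Thus $z$ is critical for the instance with objective set $I$. Apply Lemma 10 for each $I$. ∎

Two points of $\mathcal{Y}_X$ are *adjacent* if their cells share a face of dimension $p-1$. In that case they are the ends of an edge of $\mathcal{P}$.

**Lemma 12.** *If $M$ is representable, then there are at most $16^p\binom{D+p}{p}$ adjacent pairs.*

*Proof.* For each adjacent pair $y,y'$, choose a short segment $\sigma$ from the interior of $\Lambda(y)$ to the interior of $\Lambda(y')$ through the relative interior of the common face. Every basis that is optimal somewhere on $\sigma$ has its image on the edge $[y,y']$. At the two ends of $\sigma$, the optimal images are $y$ and $y'$, respectively.

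Change the costs slightly to generic ones, but keep measuring images with the original costs. By compactness, the preceding statements remain true for all chosen segments.

The sets $K(B)$ are closed and $\sigma$ is connected. So at some point of $\sigma$ there are two optimal bases $B,B'$ with different original images. Two distinct points lie on at most one edge of $\mathcal{P}$. Hence the pair $\{B,B'\}$ determines $\{y,y'\}$.

By Lemma 8, $B$ and $B'$ are both optimal for a critical weight of the perturbed instance. By Lemma 4(2), each critical weight accounts for at most $(4^p)^2$ pairs. Lemma 10 finishes the proof. ∎

**Arbitrary Matroids.** Without a representation, we replace the dimension count by a Ramsey theorem of Alon, Pach, Pinchasi, Radoičić and Sharir [2]. We use it in the following form.

> Let a symmetric relation on $\mathbb{R}^q$ be defined by a Boolean combination of at most $t$ polynomial inequalities of degree at most $t$. There is $\delta=\delta(q,t)>0$ such that every set of $N$ points has a subset of $\Omega(N^\delta)$ points in which either all pairs of distinct points are related or none are. The implied constant depends only on $q$ and $t$.

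*Proof of Theorem 2.* By Lemma 4 we may assume generic costs and count the bases with $K(B)\neq\emptyset$. Each of them is optimal for a critical weight, by Lemma 8. Each critical weight has at most $4^p$ optimal bases. So it suffices to bound the number of critical weights $z\ne o$.

List a certificate of tight pairs of such a weight as $(e_1,f_1),\dots,(e_p,f_p)$, repeating pairs if necessary. Group the weights by the tuple $(e_1,\dots,e_p)$. There are at most $m^p$ groups. We show that each group has $\mathcal{O}(r^\gamma)$ members.

Let $z_1,\dots,z_N$ be members of one group, ordered by nondecreasing distance from $o$. Write $(e_i,f_i^j)$ for the $i$-th pair of $z_j$. For $j<k$, give $\{j,k\}$ as its color the least $i$ with

$$z_j^Tc(f_i^k)<z_j^Tc(e_i).$$

Such an $i$ exists by Lemma 7.

Suppose that all pairs among $j_1<\dots<j_s$ have color $i$, and put $g_a:=f_i^{j_a}$. At the weight $z_{j_a}$, the element $g_a$ is tied with $e_i$ and belongs to an optimal basis. At the same weight, all of $g_{a+1},\dots,g_s$ are strictly cheaper than $e_i$. By (F3), they do not span $g_a$. So $g_1,\dots,g_s$ are distinct and independent, and $s\le r$.

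Encode the index $j$ by the point

$$\big(j,\ z_j,\ c(f_1^j)-c(e_1),\ \dots,\ c(f_p^j)-c(e_p)\big)\in\mathbb{R}^{1+d+pd}.$$

Each color is then a symmetric relation of the kind described above, with $t$ depending only on $d$. Applying the Ramsey theorem to the colors $1,\dots,p-1$ in turn gives a monochromatic set of size $\Omega(N^{\delta'})$, where $\delta'>0$ depends only on $d$. This set has at most $r$ members, so $N=\mathcal{O}(r^{1/\delta'})$. ∎

## 5 Enumerating the Extreme Nondominated Points

In this section $d$ is fixed and the input is a simple connected graph. We prove Theorem 3.

**Algorithm Description.** Algorithm 1 is a standard traversal of the cells $\Lambda(y)$. Our contribution is the bound on its running time. A *lexicographic tree* for a sequence of linear objectives is a spanning tree that minimizes them lexicographically. Kruskal's algorithm finds one if it compares edges lexicographically.

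> **Algorithm 1.** Traversal of the weight cells
>
> 1. Compute a lexicographic tree $T$ for $(c_1,\dots,c_d)$. Record $c(T)$ and put $T$ into a queue.
> 2. While the queue is not empty:
>    1. Remove a tree $T$ and output $(T,c(T))$.
>    2. Compute the facets of $\Lambda(c(T))=K(T)\cap W$ from the exchange pairs of $T$.
>    3. For each facet that is not contained in the boundary of $W$, take a relative interior point $\ell$ and an outer normal $u\in H-o$. Compute a lexicographic tree $T'$ for $(\ell^Tc,u^Tc)$. If $c(T')$ is new, record it and put $T'$ into the queue.

The first image is a vertex of $\mathcal{P}$. In the last step, $\ell+\varepsilon u$ lies in the interior of the neighboring cell for all small $\varepsilon>0$. So $c(T')$ is the extreme point of that cell. The adjacency graph of the subdivision of $W$ is connected. Hence every point of $\mathcal{Y}_X$ is output exactly once.

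**Running Time Analysis.** A tree has $\mathcal{O}(mn)$ exchange pairs, and they can be listed in that time. By (F1), its cell is therefore given by $h=\mathcal{O}(mn)$ inequalities in fixed dimension.

Linear programs in fixed dimension can be solved with a linear number of operations [16], so an interior point of the cell takes $\mathcal{O}(h)$ operations. By polarity, finding the $k$ facets of the cell amounts to finding the $k$ extreme points among $h$ points. This takes $\mathcal{O}(hk)$ operations [6].

Each facet requires one more linear program, at most one run of Kruskal's algorithm, and at most one operation on a balanced search tree of recorded images. These fit within $\mathcal{O}(mn)$ operations. The total cost is thus $\mathcal{O}(mn)$ times the sum of the numbers of facets of all cells.

Every adjacent pair contributes two to this sum, and every cell has at most $d$ facets on the boundary of $W$. By Theorem 1 and Lemma 12, the sum is $\mathcal{O}((mn)^{d-1})$. This gives the bound $\mathcal{O}((mn)^d)$.

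It remains to consider the lexicographic dual Benson algorithm. Each of its oracle calls either returns a new point of $\mathcal{Y}_X$ or confirms a vertex of the dual polyhedron [3]. By geometric duality [14], these vertices correspond bijectively to the facets of $\mathcal{P}$. If no confirmed vertex is tested again, the number of calls is at most the number of vertices plus the number of facets of $\mathcal{P}$. By Theorem 1 this is $\mathcal{O}((mn)^{d-1})$, and the proof of Theorem 3 is complete. ∎

## 6 Lower Bounds

We compare the upper bounds with two simple constructions. The first is the usual direct sum.

**Lemma 13.** *If a matroid has $N$ extreme nondominated points for some costs with two objectives, then the direct sum of $p$ copies has at least $N^p$ for suitable costs with $d=p+1$ objectives.*

*Proof.* In copy $i$, give the element $e$ the cost $c_1(e)$ in objective $i$, the cost $c_2(e)$ in objective $d$, and zero in all others. For a positive weight $\ell$, copy $i$ then minimizes $t_ic_1+(1-t_i)c_2$, where $t_i=\ell_i/(\ell_i+\ell_d)$. Every vector $(t_1,\dots,t_p)\in(0,1)^p$ occurs.

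So for any extreme points $y^1,\dots,y^p$ of the biobjective instance, the point $(y^1_1,\dots,y^p_1,\sum_iy^i_2)$ is the unique minimizer for some positive weight. Distinct extreme points of a biobjective instance differ in the first coordinate. Hence these $N^p$ points are distinct. ∎

Eppstein constructs parametric instances with $\Omega(mr^{1/3})$ successive optimal bases for matroids with $r\le m/2$ [9]. He also constructs instances with $\Omega(m\log n)$ successive minimum spanning trees for $2n-3\le m\le\binom n2$ [10]. Taking as objectives the element weights at the two ends of a large parameter interval turns these into biobjective instances with as many extreme points.

We apply Lemma 13 to copies with $\lfloor m/p\rfloor$ elements and rank $\lfloor r/p\rfloor$. For graphs, we use copies with $n':=\lfloor n/p\rfloor$ vertices and $\min\{\lfloor m/p\rfloor,\binom{n'}2\}$ edges, and glue them at a vertex.

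**Corollary 14.** *Let $d$ be fixed. For $d-1\le r\le m/2$, there are matroids with at most $m$ elements and rank at most $r$ that have $\Omega((mr^{1/3})^{d-1})$ extreme nondominated points. For large $n$ and $2n\le m\le\binom n2$, there are graphs with at most $n$ vertices and at most $m$ edges that have $\Omega((m\log n)^{d-1})$.*

Together with Theorem 2, this shows that the maximum is $m^{d-1+o(1)}$ for $d-1\le r\le m^{o(1)}$. The exponent of $m$ is optimal in Theorem 1 as well. Indeed, Lemma 13 applied to a parallel class whose costs lie on a strictly convex decreasing curve gives $\Omega(m^{d-1})$ points in a graphic matroid of rank $d-1$.

The second construction shows that the leading constant in Theorem 1 cannot be improved in terms of $D$. Take a path with $k$ edges and double each edge, so that $D=k$. Choose $k$ rational hyperplanes $\{\ell\in H\mid\ell^Tv_i=0\}$ in general position. Shrink the arrangement towards $o$ until all of its $\sum_{j\le p}\binom kj$ cells meet the interior of $W$. Give the two edges of pair $i$ the costs $0$ and $v_i$.

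Each open cell has its own unique optimal tree, so

$$|\mathcal{Y}_X|\ \ge\ \sum_{j=0}^{p}\binom kj\ =\ \big(1-\mathcal{O}(1/k)\big)\binom{D+p}{p}$$

for fixed $p$.

The dependence on the rank remains open. We do not know whether $\mathcal{O}((mr^{1/3})^{d-1})$ is an upper bound for $d\ge3$, or whether Theorem 1 holds without representability.
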